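# The price of slow cooling in proximal optimal transport

Claude

*Autonomous unpublished manuscript*

Research report, January 2027

# 1 Reading guide

This report determines, up to logarithmic factors, the worst-case number of Sinkhorn updates in the proximal optimal transport algorithm of Ortiz de Haro [10]. With the parameters of [10], accuracy $\epsilon$, and dimension a sufficiently large polynomial in $1/\epsilon$, the answer is $\epsilon^{-7/2}$. The bound $\epsilon^{-3}$, which [10] derives from two unproved assumptions, therefore fails. As in the iteration count of [10], each subproblem is warm-started from the unrounded output of the previous one.

The remaining sections are:

- Section 2: the question and the results.
- Section 3: the standard facts that we use, and earlier work.
- Section 4: the lower bound. The same example refutes two conjectures of [10] about the entries of the regularized plan.
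- Section 5: a matching upper bound, and the consequences for the choice of parameters.
- Section 6: a recap, with the cases that remain open.

# 2 Introduction

Let $r,c\in\mathbb R^n$ be positive probability vectors and let $C\in[0,1]^{n\times n}$. The optimal transport problem is

$$\mathrm{OPT}=\min_{P\in\mathcal U(r,c)}\langle C,P\rangle,\qquad \mathcal U(r,c)=\{P\ge0:\ P\mathbf 1=r,\ P^T\mathbf 1=c\}.\tag{2.1}$$

Adding an entropy term of weight $1/\beta$ turns (2.1) into a matrix scaling problem, which Sinkhorn's algorithm solves [4]. We call $\beta$ the inverse temperature. From a cold start, $O(\beta/\rho)$ row and column updates bring the $\ell_1$ error of the marginals below $\rho$ [5].

The proximal algorithm reaches $\beta$ in $T$ equal steps. It solves each intermediate problem to tolerance $\rho$, starting from the previous solution. The analysis in [10] takes $T$ of order $1/\epsilon$, $\beta=2T\log n$, and $\rho$ of order $\epsilon^2$. It concludes, conditionally, that each warm-started round needs only $\tilde O(1/\rho)$ updates.

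We show that the worst-case total is instead

$$\frac{\beta}{\rho}\cdot\min\Big\{T,\ \frac1{\sqrt{\beta\rho}}\Big\}\tag{2.2}$$

up to factors $O(\log n)$. This holds for uniform marginals and equal steps of size at least $1$, provided that $n\ge\rho^{-2}$, that $\beta\rho$ is below a small absolute constant, and that $T$ exceeds a large constant multiple of $\log(1/\rho)$. Theorems 4.1 and 5.1 also treat unequal steps.

The first factor in (2.2) bounds the cost of solving the last problem directly. Hence slow cooling with warm starts can be polynomially slower than no cooling at all.

For $T\approx1/\epsilon$, $\beta=2T\log n$ and polynomially large $n\ge\rho^{-2}$, the numbers of updates compare as follows, without logarithms.

| Tolerance $\rho$ | Conditional argument of [10] | Bound of [5], summed over rounds | True worst case |
|---|---|---|---|
| $\epsilon^2$ | $\epsilon^{-3}$ | $\epsilon^{-4}$ | $\epsilon^{-7/2}$ |
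| $\epsilon^a$, $1<a\le3$ | $\epsilon^{-(1+a)}$ | $\epsilon^{-(2+a)}$ | $\epsilon^{-(1+3a)/2}$ |

# 3 Regularized optimal transport

## 3.1 Dual problem and Sinkhorn updates

Write $I(P)=\sum_{ij}P_{ij}\log\frac{P_{ij}}{r_ic_j}$. On $\mathcal U(r,c)$ this is the negative entropy plus a constant. For $b\ge0$, let $P(b)$ be the unique minimizer in

$$F(b)=\min_{P\in\mathcal U(r,c)}\ b\langle C,P\rangle+I(P).\tag{3.1}$$

For potentials $x=(u,v)$, the dual objective is

$$D_b(x)=\langle u,r\rangle+\langle v,c\rangle-\log\sum_{ij}r_ic_je^{u_i+v_j-bC_{ij}}.\tag{3.2}$$

Let $B_b(x)$ be the matrix of summands in (3.2), normalized to total mass $1$. The row update and the column update are

$$u_i\leftarrow-\log\sum_jc_je^{v_j-bC_{ij}},\qquad v_j\leftarrow-\log\sum_ir_ie^{u_i-bC_{ij}}.\tag{3.3}$$

Each takes $O(n^2)$ operations. We use the notation

$$\operatorname{err}(B)=\|B\mathbf 1-r\|_1+\|B^T\mathbf 1-c\|_1,$$

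$$\operatorname{osc}u=\max_iu_i-\min_iu_i,\qquad\|x\|=\max\{\operatorname{osc}u,\operatorname{osc}v\}.$$

The following facts are standard; see [1], [5] and [13, Section 1.3]. The first three also hold for rectangular problems. In them, $B=B_b(x)$.

- **(F1)** $D_b$ is concave, with gradient $(r-B\mathbf 1,\ c-B^T\mathbf 1)$. It has a maximizer $x^*(b)$ that both updates fix. Moreover $B_b(x^*(b))=P(b)$ and $D_b(x^*(b))=F(b)$.
- **(F2)** A row update makes the row sums exact and makes the sum in (3.2) equal to $1$. It increases $D_b$ by $\mathrm{KL}(r\|B\mathbf 1)\ge\frac12\|B\mathbf 1-r\|_1^2$. The same holds for columns.
- **(F3)** The maps $v\mapsto u$ and $u\mapsto v$ in (3.3) are non-expansive for $\operatorname{osc}$. Their values have oscillation at most $b$. In particular $\|x^*(b)\|\le b$.
- **(F4)** The rounding procedure of [1] maps $B$ to a plan in $\mathcal U(r,c)$ of cost at most $\mathrm{OPT}+(2\log n)/b+4\operatorname{err}(B)$.

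Each block of the gradient sums to zero, so for every $y$,

$$|\langle\nabla D_b(x),y\rangle|\le\tfrac12\operatorname{err}(B_b(x))\,\|y\|.\tag{3.4}$$

## 3.2 Earlier work on decreasing regularization

Schmitzer [11] bounds the change of the optimal potentials between two temperatures. Chen et al. [2] analyze a schedule that doubles the inverse temperature. Stonyakin et al. [12] treat proximal Sinkhorn as inexact mirror descent, and [10] treats it as follow the regularized leader. Kemertas et al. [8] also solve each subproblem to a prescribed tolerance, using extrapolated warm starts.

Chizat [3] and Lipinski and Buze [9] study one sweep per temperature. For potential-preserving transfers and a linear schedule, [9] proves a cost error $O(t^{-1/2})$ after $t$ sweeps. These results do not count the updates needed to meet a given tolerance in every round.

For that count, the best unconditional bound that we know from the literature is $O(T\beta/\rho)$, obtained by summing the bound of [5]. Lower bounds such as those of He [7] concern one fixed kernel. They cannot exceed $O(\beta/\rho)$, and so cannot decide whether the conclusion of [10] holds.

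# 4 A lower bound for warm-started Sinkhorn iterations

## 4.1 Motivation and algorithm

We state the algorithm in a form that covers both usual warm starts.

**Algorithm 1** Warm-started Sinkhorn

> **Input:** $C,r,c$, a schedule $0=\beta_0<\beta_1<\dots<\beta_T=\beta$, and a tolerance $\rho\in(0,1)$. Set $x_0=0$.
>
> **For** $t=1,\dots,T$:
>
> 1. Choose a starting point $x_t^0$ with $\|x_t^0-x_{t-1}\|\le\beta_t-\beta_{t-1}$.
> 2. Alternate the updates (3.3) at $b=\beta_t$, beginning with a row update. Stop as soon as an update gives $\operatorname{err}\le\rho$.
> 3. Call the last iterate $x_t$, and put $B_t=B_{\beta_t}(x_t)$.
>
> **Output:** the average of the rounded matrices $B_t$.

Let $K_t$ be the number of updates in round $t$, and let $K=\sum_tK_t$. By (F3) and induction,

$$\|x_t^0\|\le\beta_t,\qquad\|x_t\|\le\beta_t.\tag{4.1}$$

The choice $x_t^0=x_{t-1}$ with $\beta_t=t/\eta$ is the proximal scheme of [10]: round $t$ scales the entrywise product of $B_{t-1}$ and $e^{-C/\eta}$. The initialization in [10] includes a further factor $r_ic_j$, which has no effect for uniform marginals. By (4.1), the $\epsilon$-scaling choice $x_t^0=(\beta_t/\beta_{t-1})x_{t-1}$ of [11] is also allowed for $t\ge2$.

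Rounding affects only the output. This is the setting in which [10, Section 4.8] counts iterations, and it makes Assumption 4.8 of that report unnecessary.

**Theorem 4.1.** *Suppose that all steps satisfy $\beta_t-\beta_{t-1}\le\gamma$. Let $H=\lceil\log(2/\rho)\rceil$, and let $N$ be an integer with*

$$100\le N\le10^{-3}\min\Big\{\frac\beta\gamma,\ \frac\beta H,\ \frac1{\sqrt{\beta\rho}}\Big\}.\tag{4.2}$$

*For every $n\ge\rho^{-2}$ there is a cost matrix $C\in[0,1]^{n\times n}$, depending only on $\beta,\rho,N,n$, such that every run of Algorithm 1 with uniform marginals has*

$$K\ge\frac{N\beta}{4\cdot10^4\,\rho}.\tag{4.3}$$

## 4.2 Analysis overview

The example joins two heavy columns by a long path. Let $W$ be the difference between the potentials of these two columns. The proof has three components.

- **The stopping rule pins $W$.** The path has $L$ rows, each of mass about $1/L$. A marginal error $\rho$ changes $W$ by about $L^2\rho$. This is a small fraction of $\beta$ when $L$ is a small multiple of $\sqrt{\beta/\rho}$.
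- **The pinned value travels a distance of order $L$.** Each row contributes a constant amount. Since potentials have oscillation at most $\beta$, we use small switching rows to fold this motion into a sawtooth with $N\approx L/\beta$ teeth.
- **Sinkhorn moves $W$ slowly.** The heavy columns meet the path through rows of mass $O(\rho)$, so one update changes $W$ by $O(\rho)$.

Together these give about $L/\rho$ updates. The general idea of forcing a network flow through many bases goes back to Zadeh [16].

## 4.3 The instance

Set

$$\ell=8NH,\quad M=\Big\lfloor\frac\beta{100H}\Big\rfloor,\quad Z=MH,\quad L=2\ell M=16NZ,\quad w=\frac1{8L}.$$

Condition (4.2) gives $\beta\ge10^5H$, $\gamma\le\beta/(1000N)$ and $N^2\beta\rho\le10^{-6}$. It follows that

$$\ell\le0.008\beta,\quad 500\le\frac\beta{200}\le Z\le\frac\beta{100},\quad L\rho\le2\cdot10^{-9},\quad L^2\rho\le2.56\cdot10^{-6}Z.\tag{4.4}$$

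Put $d=\beta/(2N)$. For $1\le s\le N$ and $1\le k<N$, define

$$b_s=\frac\beta2+\Big(s-\frac12\Big)d,\qquad J_s=\Big[b_s-\frac d8,\ b_s+\frac d8\Big],\qquad\tau_k=\frac\beta2+kd.$$

Define $\sigma_s\in(0,1)$ by

$$\log\frac{\sigma_s}{1-\sigma_s}=1+\frac{b_s}\beta.\tag{4.5}$$

The right side lies in $(3/2,2)$ and increases by $1/(2N)$ with $s$. Hence $1/2<\sigma_s<8/9$ and $\sigma_{s+1}-\sigma_s\ge1/(20N)$.

We first build a rectangular instance with columns $-1,0,\dots,L,L+1$. The columns $0,\dots,L$ are covered by $M$ units. For unit $m\in\{0,\dots,M-1\}$, write $p=2\ell m$ and $q=p+\ell$.

Each row has one or two distinguished entries, called edges. **Every other entry has cost $1$.** The table lists the rows and the costs of their edges. It also defines matrices $G^1,\dots,G^N$ supported on the edges.

| Row | Columns of its edges | Costs | Entries of $G^s$ |
|---|---|---|---|
| adjustable row $i$, $p<i\le q$ | $i-1,\ i$ | $1/\beta,\ 0$ | $w(1-\sigma_s),\ w\sigma_s$ |
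| fixed row $i$, $q<i\le q+\ell$ | $i-1,\ i$ | $0,\ 0$ | $\frac{we}{1+e},\ \frac w{1+e}$ |
| switch $(m,k)$, $1\le k<N$ | $p,\ q$ | $0,\ \ell/\tau_k$ | mass $w(\sigma_{k+1}-\sigma_k)$, all at $q$ if $s\le k$, all at $p$ if $s>k$ |
| link row $i\in\{0,L+1\}$ | $i-1,\ i$ | $0,\ 0$ | $8\rho,\ 8\rho$ |
| left heavy row | $-1$ | $0$ | $\omega$ |
| right heavy row | $L+1$ | $0$ | $\omega$ |

All costs lie in $[0,1]$ by (4.4). We choose $\omega$ so that the total mass is $1$. The other rows weigh at most $Lw+Mw+32\rho\le1/5$, so $\omega\ge2/5$.

**The marginals of $G^s$ do not depend on $s$.** This is clear for the rows. For the columns, only the adjustable rows and the switches matter. Within a unit, they send

- $w$ to each column strictly between $p$ and $q$;
- $w(1-\sigma_s)+w(\sigma_s-\sigma_1)=w(1-\sigma_1)$ to column $p$;
- $w\sigma_s+w(\sigma_N-\sigma_s)=w\sigma_N$ to column $q$.

Call the common marginals $r^\circ,c^\circ$. Each switch weighs at least $w/(20N)\ge1/(25.6N^2\beta)\ge10^4\rho$, and every row and column weighs at least $8\rho$.

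**Passing to uniform marginals.** There are at most $2L$ rows and at most $2L$ columns. Round each mass up or down to a multiple of $1/n$, keeping both totals equal to $1$. This gives positive marginals $r,c$ with

$$\|r-r^\circ\|_1+\|c-c^\circ\|_1\le4L/n\le\rho.\tag{4.6}$$

Replace row $i$ by $nr_i$ copies and column $j$ by $nc_j$ copies. The result, with uniform marginals, is the $n\times n$ instance of Theorem 4.1.

Given potentials on this instance, assign to each class of copies the logarithm of the mean of $e^{u_i}$, or of $e^{v_j}$. This map commutes with both updates and is non-expansive for $\|\cdot\|$. It replaces $B_b(x)$ by its matrix of block sums, whose error is no larger.

A run on the square instance thus projects to the same sequence of updates on the rectangular instance $(C,r,c)$. The projected starting points obey step 1, and every round ends with error at most $\rho$. We use only these properties, so we work with the rectangular instance from now on.

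## 4.4 Relating the potentials to the stopping rule

Call a matrix with entries $e^{U_i+V_j-bC_{ij}}$ a *$b$-scaling*. Its column potential $V$ is determined up to a constant. For $B_b(u,v)$ we can take $V_j=v_j+\log c_j$. Define

$$W=V_{L+1}-V_{-1}.$$

The first lemma is the classical no-gain property of monotone resistor networks [14], written for matrices.

**Lemma 4.2.** *Any two $b$-scalings $B,Q$ satisfy $|B_{ij}-Q_{ij}|\le\operatorname{err}(B)+\operatorname{err}(Q)$ for all $i,j$.*

*Proof:* Write $B_{ij}=Q_{ij}e^{\phi_i-\psi_j}$ and $E=B-Q$. Suppose that $E_{i_0j_0}>0$. Let $R=\{i:\phi_i\ge\phi_{i_0}\}$ and $S=\{j:\psi_j\ge\phi_{i_0}\}$. Then $E$ is positive on $R\times S^c$, which contains $(i_0,j_0)$, and negative on $R^c\times S$. Therefore

$$E_{i_0j_0}\le\sum_{R\times S^c}E_{ij}-\sum_{R^c\times S}E_{ij}=\sum_{i\in R}(E\mathbf 1)_i-\sum_{j\in S}(E^T\mathbf 1)_j\le\operatorname{err}(B)+\operatorname{err}(Q).$$

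For negative entries of $E$, exchange $B$ and $Q$. □

**Lemma 4.3.** *Let $b\ge\beta/2$, and select one edge of cost zero in each row. Suppose that a $b$-scaling has $\operatorname{osc}V\le\beta/4$ and mass at most $1$ on the selected edges. Then its mass outside the edges is at most $\rho/2$.*

*Proof:* An entry of cost $1$ is at most $e^{\operatorname{osc}V-b}\le e^{-\beta/4}\le\rho^2$ times the selected entry of its row. The total is at most $2L\rho^2\le\rho/2$. □

The next lemma shows that every approximate solution follows the sawtooth.

**Lemma 4.4.** *Let $b\in J_s$ and $\xi=(b_s-b)/\beta$. Every $b$-scaling $B$ with $\operatorname{err}(B)\le\rho$ satisfies*

$$|W-8NZ\xi|\le\frac Z{100},\qquad\operatorname{osc}V\le\frac\beta{50}.\tag{4.7}$$

Note that $|\xi|\le1/(16N)$. As $b$ crosses $J_s$, the value $8NZ\xi$ decreases from $Z/2$ to $-Z/2$.

*Proof:* We construct one $b$-scaling $Q$ with small error and compare $B$ with it.

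Define $\bar V$ by $\bar V_{-1}=0$ and

$$\bar V_i-\bar V_{i-1}=\begin{cases}1+\xi&\text{if row $i$ is adjustable,}\\-1&\text{if row $i$ is fixed,}\\0&\text{if row $i$ is a link.}\end{cases}$$

The increments $\pm1$ cancel within each unit, and $M\ell=8NZ$. Hence

$$\bar V_{L+1}-\bar V_{-1}=8NZ\xi,\qquad\operatorname{osc}\bar V\le\ell+Z/2\le0.013\beta.\tag{4.8}$$

In a $b$-scaling with column potential $\bar V$, the log-ratio of the right edge to the left edge of an adjustable row is $1+\xi+b/\beta=1+b_s/\beta$. By (4.5), this is the log-ratio in $G^s$. The ratios also agree for fixed rows and links. All other rows have one nonzero entry in $G^s$. We can therefore choose the row potentials so that the resulting scaling $Q$ equals $G^s$ on the support of $G^s$.

For switch $(m,k)$, the log-ratio of the entry of $Q$ at $q$ to the entry at $p$ is

$$\ell\Big(\xi+\frac{\tau_k-b}{\tau_k}\Big).\tag{4.9}$$

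We have $|\tau_k-b|/\tau_k\ge3d/(8\beta)=3/(16N)$, and $\tau_k>b$ exactly when $s\le k$. So (4.9) is at least $\ell/(8N)=H$ when $s\le k$, and at most $-H$ when $s>k$. The switch edges outside the support of $G^s$ thus carry total mass at most $e^{-H}\le\rho/2$.

In particular, every edge of row $i$ carries at most $r_i^\circ$, so Lemma 4.3 applies to $Q$. We obtain $\|Q-G^s\|_1\le\rho$, and then $\operatorname{err}(Q)\le3\rho$ by (4.6). Lemma 4.2 gives

$$|B_{ij}-G^s_{ij}|\le4\rho\quad\text{on the support of }G^s.\tag{4.10}$$

The edges of adjustable and fixed rows have mass at least $w/9=1/(72L)$ in $G^s$. Their relative error in $B$ is at most $288L\rho\le1/2$, so their logarithms change by at most $576L\rho$. Each increment of $V$ is determined by the ratio of two such entries. Thus

$$|(V_i-V_{i-1})-(\bar V_i-\bar V_{i-1})|\le1152L\rho\qquad(1\le i\le L).\tag{4.11}$$

The edges of a link have masses in $[4\rho,12\rho]$, so the corresponding increment of $V$ is at most $\log3$ in absolute value. Summing and using (4.4),

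$$\operatorname{osc}(V-\bar V)\le1152L^2\rho+2\log3\le0.003Z+3\le Z/100.$$

Together with (4.8), this proves (4.7). □

## 4.5 Bounding the number of Sinkhorn iterations from below

**Lemma 4.5.** *If $\beta_{t-1},\beta_t\in J_s$, then each update of round $t$ changes $W$ by at most $100\rho$.*

*Proof:* Let $V^*$ be the column potential of $P(\beta_t)$. By Lemma 4.4, both $V^*$ and the column potential of $B_{t-1}$ have oscillation at most $\beta/50$. At the start of the round we therefore have

$$\operatorname{osc}(V-V^*)\le2\beta/50+\gamma.$$

The round begins with a row update, so (F3) preserves this inequality throughout. Hence $\operatorname{osc}V\le3\beta/50+\gamma\le\beta/4$, and Lemma 4.3 applies to every iterate.

A row update does not change $W$. Just before a column update, all row sums are exact. Consider a column $j\in\{-1,L+1\}$. It receives all the mass of its heavy row, except at most $\rho/2$. It also receives at most the mass of its link row, and at most $\rho/2$ from all other rows.

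Before the perturbation (4.6), the heavy row, the link row and column $j$ weigh $\omega$, $16\rho$ and $\omega+8\rho$ respectively. Consequently

$$|(B^T\mathbf 1)_j-c_j|\le8\rho+\rho+\rho/2\le10\rho.$$

Since $c_j\ge2/5$, the update changes $V_j$ by $|\log((B^T\mathbf 1)_j/c_j)|\le50\rho$. Adding the two end columns proves the claim. □

*Proof of Theorem 4.1:* Fix $s$, and let $\beta_{t'}$ and $\beta_{t''}$ be the first and last points of the schedule in $J_s$. They exist and lie within $\gamma$ of the endpoints, because $J_s$ has length $d/4\ge125\gamma$.

Since $8NZ\gamma/\beta\le0.008Z$, Lemma 4.4 gives $W\ge0.48Z$ for $B_{t'}$ and $W\le-0.48Z$ for $B_{t''}$.

The choices of starting point in rounds $t'+1,\dots,t''$ change $W$ in total by at most

$$\beta_{t''}-\beta_{t'}\le\frac\beta{8N}\le\frac Z4.$$

The updates must therefore move $W$ by at least $Z/2\ge\beta/400$. By Lemma 4.5 there are at least $\beta/(4\cdot10^4\rho)$ of them. The $N$ intervals $J_s$ are disjoint, which gives (4.3). □

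## 4.6 Notes about the entries of $P(b)$

Assumption 4.12 of [10] asks for a threshold $\delta=O(\epsilon^2/n^2)$ such that an entry which falls below $\delta$ stays below $\delta$. The complexity argument there needs $\log(1/\delta)=\tilde O(1)$. Section 4.7 of [10] also conjectures that each entry is monotone, or first increases and then decreases.

Both statements fail on our instance, even for exact solutions. A related failure of monotonicity is known for quadratic regularization [6].

**Proposition 4.6.** *For the $n\times n$ instance of Theorem 4.1:*

1. *Some entry of $P(b)$ is at most $\rho^N$ throughout $J_1$ and at least $1/(2n^2)$ throughout $J_N$.*
2. *Some entry of $P(b)$ has at least $N-1$ local maxima in $(\beta/2,\beta)$.*

*Proof:* By uniqueness, the solution of the square instance spreads each entry of the rectangular solution evenly over its copies.

(1) Let $i$ be the switch $(0,N-1)$, and consider its edge to column $p=0$. For $b\in J_1$ we have $\tau_{N-1}-b\ge(N-2)d\ge0.49\beta$, so (4.9) is at least $0.48\ell$. By (4.11), the same log-ratio in $P(b)$ is at least $0.47\ell\ge NH$. Thus $P_{i0}(b)\le e^{-NH}\le\rho^N$.

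For $b\in J_N$, (4.6) and (4.10) give $P_{i0}(b)\ge r_i-5\rho\ge r_i/2$. This mass is spread over at most $n^2r_i$ copies.

(2) Let $i$ be the left heavy row. Then

$$\log P_{i,L+1}(b)=\log P_{i,-1}(b)+W-b.$$

On every $J_s$, the first term on the right lies in $[-1,0]$ by (4.10). Across $J_s$, the left side therefore falls by at least $0.98Z-1>0$. From the right end of $J_s$ to the left end of $J_{s+1}$, it rises by at least $0.98Z-1-3d/4\ge0.23Z-1>0$. So there are $N-1$ rises, each followed by a fall. □

With the parameters of [10], we can take $N=\tilde\Omega(\epsilon^{-1/2})$. Every valid threshold below $1/(2n^2)$ then has $\log(1/\delta)=\tilde\Omega(\epsilon^{-1/2})$.

# 5 A matching upper bound

We return to an arbitrary instance with costs in $[0,1]$. Let $\mu$ be the smallest entry of $r$ and $c$, and put $\lambda=3+\log(1/\mu)$.

**Theorem 5.1.** *If $\beta\rho\le1$, then for every schedule, every run of Algorithm 1 satisfies*

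$$K\le T+\frac\beta\rho\min\Big\{4T,\ \frac{16\lambda}{\sqrt{\beta\rho}}\Big\}.\tag{5.1}$$

The proof charges updates to the increase of the dual objective. The dual gaps at the ends of the rounds telescope. What remains is controlled by the difference in entropy between the approximate and the exact solution.

## 5.1 The number of iterations in one round

The next lemma is a signed version of the bound of [5]. The idea of comparing with a second Sinkhorn trajectory, started at an arbitrary point, appears in Wang [13, Lemma 3.3].

**Lemma 5.2.** *If $A>0$ and $\|y-x_t^0\|\le A$, then*

$$K_t\le1+\frac{2A}\rho+\frac2{\rho^2}\big(D_{\beta_t}(x_t)-D_{\beta_t}(y)\big).\tag{5.2}$$

*Proof:* Write $D=D_{\beta_t}$. Let $x^k$ and $y^k$ be the results of $k$ updates from $x_t^0$ and from $y$. Let $e_k$ be the marginal error at $x^k$, and put $\delta_k=D(y)-D(x^k)$. By (F2), concavity, (3.4) and (F3),

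$$\delta_k\le D(y^k)-D(x^k)\le Ae_k/2.\tag{5.3}$$

For $1\le k<K_t$, one marginal is exact and the round has not stopped. Hence

$$\delta_k-\delta_{k+1}\ge\tfrac12e_k^2\ge\tfrac12\max\{\rho,2\delta_k/A\}^2.$$

For real $z$, define $\Phi(z)=\int_0^z2\max\{\rho,2s/A\}^{-2}\,ds$. The integrand is non-increasing, so $\Phi(\delta_k)-\Phi(\delta_{k+1})\ge1$ for these $k$.

Direct integration shows that $\Phi\le2A/\rho$. At the last iterate, (5.3) gives $\delta_{K_t}\le A\rho/2$, so $\Phi(\delta_{K_t})=2\delta_{K_t}/\rho^2$. Summing over $k$ proves (5.2). □

## 5.2 The dual gap between consecutive rounds

Let $g_t=F(\beta_t)-D_{\beta_t}(x_t)\ge0$, so that $g_0=0$. Our comparison point is the rescaled potential $(1+\theta)x_t$. This is the transfer used in [11] and [9], and [9] also controls it through logarithmic moments. Here it serves only in the analysis.

**Lemma 5.3.** *Let $t\ge1$ and $b=\beta_t$. Then $g_t\le b\rho$. Moreover, for $0<\theta\le1/\lambda$ and $b'=(1+\theta)b$,*

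$$F(b')-D_{b'}\big((1+\theta)x_t\big)\le(1+\theta)g_t+\theta\lambda\sqrt{2b\rho}+\theta^2\lambda^2.\tag{5.4}$$

*Proof:* Put $B=B_t$ and $P=P(b)$. Write $B_{ij}=r_ic_je^{h_{ij}}$ and $P_{ij}=r_ic_je^{h^*_{ij}}$. By (F2), $h_{ij}=u_i+v_j-bC_{ij}$, where $x_t=(u,v)$. The same formula gives $h^*$ from $x^*(b)$. Concavity, (3.4) and (4.1) yield

$$g_t\le\langle\nabla D_b(x_t),x^*(b)-x_t\rangle=\langle B-P,h-h^*\rangle\le b\rho.\tag{5.5}$$

One marginal of $B$ is exact, so $h_{ij}\le\log(1/\mu)$. The mass of $B$ on $\{h<-s\}$ is at most $e^{-s}$. Hence the negative part of $h$ has second moment at most $2$ under $B$. By Minkowski's inequality,

$$\sum_{ij}B_{ij}(1+|h_{ij}|)^2\le\big(1+\log(1/\mu)+\sqrt2\big)^2\le\lambda^2.\tag{5.6}$$

The same holds for $P$ and $h^*$.

For $\alpha,\alpha'>0$ and $\bar\alpha=\max\{\alpha,\alpha'\}$, we have

$$\alpha\log\alpha-\alpha'\log\alpha'\le|\alpha-\alpha'|(1+|\log\bar\alpha|),\qquad\frac{(\alpha-\alpha')^2}{\bar\alpha}\le(\alpha-\alpha')\log\frac\alpha{\alpha'}.$$

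For the first inequality, bound the left side by $(\alpha-\alpha')(1+\log\alpha)$ if $\alpha\ge\alpha'$, and by $(\alpha-\alpha')\log\alpha'$ otherwise. The second follows from the mean value theorem.

Apply both with $\alpha=e^{h_{ij}}$ and $\alpha'=e^{h^*_{ij}}$, and sum with weights $r_ic_j$. By Cauchy–Schwarz, (5.5) and (5.6),

$$I(B)-I(P)\le\langle B-P,h-h^*\rangle^{1/2}(2\lambda^2)^{1/2}\le\lambda\sqrt{2b\rho}.\tag{5.7}$$

We have $\theta h_{ij}\le1$, and $e^z\le1+z+z^2$ for $z\le1$. Therefore

$$D_{b'}\big((1+\theta)x_t\big)=(1+\theta)D_b(x_t)-\log\sum_{ij}B_{ij}e^{\theta h_{ij}}\ge(1+\theta)D_b(x_t)-\theta I(B)-\theta^2\lambda^2.$$

Using $P$ as a candidate in (3.1) gives $F(b')\le(1+\theta)F(b)-\theta I(P)$. Subtracting and applying (5.7) proves (5.4). □

## 5.3 Summing over the rounds

*Proof of Theorem 5.1:* Lemma 5.2 with $y=x^*(\beta_t)$ and $A=2\beta_t$ gives

$$K_t\le1+\frac{4\beta_t}\rho-\frac{2g_t}{\rho^2}.\tag{5.8}$$

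This proves the first bound in (5.1). For the second, put $\Delta=\beta_t-\beta_{t-1}$. We claim that

$$K_t\le1+\frac{2(g_{t-1}-g_t)}{\rho^2}+\frac{8\lambda\Delta}{\sqrt{\beta_t}\,\rho^{3/2}}.\tag{5.9}$$

If $\lambda\Delta\ge\frac12\beta_t\sqrt{\beta_t\rho}$, then (5.9) follows from (5.8) and $g_{t-1}\ge0$.

Otherwise $\Delta<\beta_t/6$, because $\lambda\ge3$ and $\beta_t\rho\le1$. In particular $t\ge2$. Put $\theta=\Delta/\beta_{t-1}$. Then

$$\theta\le\frac{6\Delta}{5\beta_t},\qquad\theta\lambda\le\frac35\sqrt{\beta_t\rho}\le1,\qquad\theta g_{t-1}\le\Delta\rho.$$

By (4.1), the point $y=(1+\theta)x_{t-1}$ is within $2\Delta$ of $x_t^0$. Lemmas 5.2 and 5.3 give

$$\begin{aligned}K_t&\le1+\frac{4\Delta}\rho+\frac2{\rho^2}\Big(g_{t-1}-g_t+\Delta\rho+\big(\sqrt2+\tfrac35\big)\theta\lambda\sqrt{\beta_t\rho}\Big)\\&\le1+\frac{2(g_{t-1}-g_t)}{\rho^2}+\frac{6\Delta}\rho+\frac{5\lambda\Delta}{\sqrt{\beta_t}\,\rho^{3/2}}.\end{aligned}$$

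Since $6\le2\lambda/\sqrt{\beta_t\rho}$, this proves (5.9).

Now sum (5.9) over $t$. The gaps telescope to $-2g_T/\rho^2\le0$, and $\sum_t(\beta_t-\beta_{t-1})/\sqrt{\beta_t}\le2\sqrt\beta$. □

## 5.4 Summary

For equal steps $\gamma\ge1$ we have $\beta/\gamma=T$ and $\beta/H\ge T/H$. Theorem 5.1 and Theorem 4.1, with the largest admissible $N$, then give (2.2). We finally specialize to the schedule of [10].

**Corollary 5.4.** *Run Algorithm 1 with $\beta_t=2t\log n$, on costs in $[0,1]$ and marginals with entries at least $n^{-2}$.*

1. *Fix $a>1$ and let $\epsilon\to0$, with $T=\tilde\Theta(1/\epsilon)$, $\rho=\tilde\Theta(\epsilon^a)$ and $\rho^{-2}\le n\le\epsilon^{-O(1)}$. The worst-case number of updates is*
$$\tilde\Theta\big(\epsilon^{-\min\{(1+3a)/2,\ 2+a\}}\big).$$
*For the choice $a=2$ of [10], this is $\tilde\Theta(\epsilon^{-7/2})$.*
2. *For every $n\ge2$ and $\epsilon\in(0,1/2)$, a suitable $T=O(\epsilon^{-1}\log(1/\epsilon))$ and $\rho=1/\beta$ give a plan of cost at most $\mathrm{OPT}+\epsilon$ after $\tilde O(\epsilon^{-2})$ updates.*

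*Proof:* In both parts $\lambda=O(\log n)$.

(1) Here $\beta=\tilde\Theta(1/\epsilon)$ and $\beta\rho\to0$. The largest $N$ allowed by (4.2) is $\tilde\Theta(\epsilon^{-\min\{1,(a-1)/2\}})$, which exceeds $100$ for small $\epsilon$. Apply Theorems 4.1 and 5.1.

(2) By (F4), the output has excess cost at most $\frac1T\sum_t\frac1t+4\rho\le(4+\log T)/T$. Theorem 5.1 gives $K\le T+16\lambda\beta^2$. □

# 6 Conclusion

Small changes of temperature do not guarantee good warm starts. The potentials stay in a range of order $\beta$, yet they can cross a constant fraction of that range about $(\beta\rho)^{-1/2}$ times. An algorithm that cools slowly and enforces tolerance $\rho$ in every round must follow each crossing.

For Algorithm 1 with the parameters of [10], this gives the exponent $7/2$ in polynomial dimension, so no refinement of the analysis can recover the exponent $3$. Loosening the tolerance to $1/\beta$ gives $\tilde O(n^2/\epsilon^2)$ operations, as for plain Sinkhorn, without either assumption of [10].

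Our bounds still differ by logarithmic factors. The constants in the example are large, and we make no claim about typical data. Two variants remain open: building the next kernel from the rounded matrix, and extrapolating the potentials from several earlier rounds as in [8, 15].

# References

[1] J. Altschuler, J. Weed, and P. Rigollet. Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration. *Advances in Neural Information Processing Systems*, 2017.

[2] J. Chen, L. Chen, Y. P. Liu, R. Peng, and A. Ramaswami. Exponential convergence of Sinkhorn under regularization scheduling. arXiv:2207.00736, 2022.

[3] L. Chizat. Annealed Sinkhorn for optimal transport: convergence, regularization path and debiasing. arXiv:2408.11620, 2024.

[4] M. Cuturi. Sinkhorn distances: Lightspeed computation of optimal transport. *Advances in Neural Information Processing Systems*, 2013.

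[5] P. Dvurechensky, A. Gasnikov, and A. Kroshnin. Computational optimal transport: Complexity by accelerated gradient descent is better than by Sinkhorn's algorithm. arXiv:1802.04367, 2018.

[6] A. González-Sanz, M. Nutz, and A. Riveros Valdevenito. Monotonicity in quadratically regularized linear programs. arXiv:2408.07871, 2024.

[7] K. He. Dimension-free Sinkhorn for optimal transport: Bypassing extremal costs. arXiv:2604.03787, 2026.

[8] M. Kemertas, A. D. Jepson, and A. Farahmand. Efficient and accurate optimal transport with mirror descent and conjugate gradients. arXiv:2307.08507, 2023.

[9] D. Lipinski and M. Buze. Convergence of potential-preserving annealed Sinkhorn algorithm. arXiv:2611.30984, 2026.

[10] J. Ortiz de Haro. A proximal formulation of regularized optimal transport. Research report, supervised by G. Neu, Universitat Pompeu Fabra, 2020.

[11] B. Schmitzer. Stabilized sparse scaling algorithms for entropy regularized transport problems. *SIAM Journal on Scientific Computing*, 41(3):A1443–A1481, 2019.

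[12] F. Stonyakin et al. Gradient methods for problems with inexact model of the objective. arXiv:1902.09001, 2019.

[13] G. Wang. Almost-sharp $O(k^{-1}\log k)$ convergence rate for the Sinkhorn algorithm in the asymptotically scalable case. arXiv:2604.26265, 2026.

[14] D. H. Wolaver. Proof in graph theory of the "no gain" property of resistor networks. *IEEE Transactions on Circuit Theory*, 17, 1970.

[15] Y. Xie, X. Wang, R. Wang, and H. Zha. A fast proximal point method for computing exact Wasserstein distance. *Uncertainty in Artificial Intelligence*, PMLR 115, 2020.

[16] N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. *Mathematical Programming*, 5:255–266, 1973.
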